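# Robustness Governs Latent Decomposition: Dimension-Free Salient and Non-Salient Spaces for Semi-Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an input can be split, losslessly and with small bi-Lipschitz distortion, into a salient part that collapses onto one centroid per class and a non-salient part that is nearly independent of the label. The answer depends on two $\ell_2$ attack radii: the radius $r$ up to which some classifier stays accurate, and the radius $R$ at which an attacker can make the input independent of the label.

For every data distribution, a split with equidistant centroids has distortion at least $R/(5r)$. For every log-concave input law and every labeling with $k$ classes and $0<r\le R$, we construct a split with distortion $O(\varepsilon^{-2}\log k\cdot R/r)$ whose linear head certifies the radius $r$. Its label leakage is at most a constant times the sum of $\varepsilon$ and the failure probabilities allowed in the two radii. The two bounds evaluate $R$ at different failure probabilities, and neither involves the dimension. The construction extends to semi-log-concave inputs, at a cost polynomial in their curvature. These are existence results at the population level.

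## 1 Introduction

Many representation learners try to separate what matters for a task from everything else. H-SPLID, due to Miklautz et al. [1], does so explicitly. It clusters a *salient* code around class centroids and drives a *non-salient* code towards independence from the label. Its authors find that such networks resist attacks better, and they propose a link between robustness and latent decomposition. This raises a more basic question: for which tasks does such a decomposition exist?

The question needs a quantitative form. A constant non-salient code is independent of everything, and discontinuous encoders can rearrange an input almost arbitrarily. We therefore ask for a Lipschitz encoder from which a Lipschitz decoder recovers the input. The product of the two constants is the *distortion*.

A simple test case shows the difficulty. Let $X\sim N(0,I_d)$, and let the label record whether $|X|$ exceeds its median. This task is robust at a radius independent of $d$. Yet any $o(d)$ linear features predict the label only at chance level as $d\to\infty$, so no linear mask isolates it. Polar coordinates suggest a nonlinear split, but they rely on symmetry, and a general class can have many components and a rough boundary. One could smooth each class at its robust radius $r$ and apply a dimension-free transport theorem [12]. The resulting bound is exponential in $1/r^2$.

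We show that the correct dependence is linear in $1/r$, and that the other relevant length is also an attack radius. We contribute the following:

- **Robustness yields a decomposition.** For log-concave inputs and arbitrary labels, we obtain distortion $O(\varepsilon^{-2}\log k\cdot R/r)$ with no loss of robust accuracy. A version holds for all semi-log-concave inputs (Theorem 3.2).
- **A decomposition yields robustness.** With equidistant centroids, distortion of order $R/r$ is necessary on every individual task (Theorem 3.3).
- **Lipschitz features can be completed.** For strongly log-concave inputs, any Lipschitz map to $\mathbb R^s$ has a non-salient complement whose distortion is polynomial in $s$ and free of $d$ (Corollary 3.5).
- **Robust Gaussian tasks are linear in suitable coordinates.** In high dimension, every balanced robust binary task on Gaussian inputs is close to a half-space after a bi-Lipschitz change of variables that nearly preserves the Gaussian law (Corollary 3.6).

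## 2 Related Work

**Feature Decomposition and Erasure.** Jacobsen et al. [3] train invertible networks whose output splits into logits and label-independent nuisance variables. Transporting each class to a common law is a standard way to remove an attribute [4], and Saillenfest [5] routes inputs through class-conditional diffeomorphisms. Simai et al. [6] analyze erasure by reconstruction and independence. They assume that the data have a label-independent factor and, for approximate recovery, that this factor is a Lipschitz function of the input. Our construction also uses one transport per class. We prove from robustness that these maps can be chosen Lipschitz and joined into a single well-conditioned encoder that does not see the label.

**Adversarial Robustness and Saliency.** Wang et al. [2] and Miklautz et al. [1] state sensitivity bounds in terms of the Hilbert-Schmidt Independence Criterion (HSIC). We do not use those bounds. Separated classes are known to admit robust Lipschitz classifiers [7], so the salient half of our construction is standard. The difficulty lies in its complement. Optimal robust risk is dual to a transport problem between classes [8, 9, 10], which motivates our radius $R$.

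**Regularity of Transport Maps.** Dimension-free Lipschitz transports from the Gaussian exist for strongly log-concave targets [11]. They also exist for $L$-log-Lipschitz perturbations, with constant $e^{O(L+L^2)}$ [12]. Kolesnikov [13] bounds derivatives of the Brenier map in mean square by Fisher information. For bi-Lipschitz flows, universality results [14] and obstructions [15] are known. We allow arbitrary measurable classes and need no strong convexity.

Our proof combines four classical ideas: contact sets of paraboloids [16, 17], the Jacobian calculus of displacement convexity [18], extension of a partial transport by the identity [19], and Minty's parametrization [20]. The additional idea is to localize the contact estimate, so that the robust radius replaces a global lower bound on the class density.

## 3 Methodology

### 3.1 Problem Setup

A *task* is a random pair $(X,Y)\in\mathbb R^d\times\{1,\dots,k\}$ with $k\ge2$. We write $P$ for the law of $X$, $|\cdot|$ for the Euclidean norm, and $\mathrm{TV}\in[0,1]$ for total variation distance.

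Let $c_1,\dots,c_k\in\mathbb R^s$ be distinct centroids, with smallest pairwise distance $a$ and largest pairwise distance $\alpha a$. A regular simplex has $\alpha=1$ and $s=k-1$. One can also take $\alpha\le2$ with $s=O(\log k)$, or $\alpha=k-1$ with $s=1$. The *head* outputs the nearest centroid, so its logits are affine.

A *decomposition* consists of Lipschitz maps
$$\Phi=(z_s,z_n):\mathbb R^d\to\mathbb R^s\times\mathbb R^{d'},\qquad \Psi:\mathbb R^s\times\mathbb R^{d'}\to\mathbb R^d,$$
with $\Psi(\Phi(x))=x$ for every $x$. We assess it by three quantities.

- Its *collapse error* is $\Pr(|z_s(X)-c_Y|>a/4)$.
- Its *leakage* is at most $\ell$ if $\mathrm{TV}\big(\mathrm{law}(Y,z_n(X)),\,\mathrm{law}(Y)\otimes Q\big)\le\ell$ for some law $Q$.
- Its *distortion* is $\kappa=\mathrm{Lip}(\Phi)\,\mathrm{Lip}(\Psi)$.

The first two correspond to penalties in [1]. The collapse error is at most $16\,\mathbb E|z_s(X)-c_Y|^2/a^2$, a normalized clustering loss. For kernels bounded by one, leakage $\ell$ bounds the Hilbert-Schmidt norm defining $\mathrm{HSIC}(Y,z_n)$ by $4\ell$. H-SPLID has no decoder. We add one to express that $z_n$ retains the rest of the input.

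### 3.2 Two Attack Radii

A task is **$(r,\eta)$-robust** if, with probability at least $1-\eta$, some fixed classifier outputs $Y$ on the whole open ball of radius $r$ around $X$. Equivalently, there are closed sets $A_1,\dots,A_k$ with
$$\operatorname{dist}(A_y,A_{y'})\ge2r\quad(y\ne y'),\qquad \Pr(X\in A_Y)\ge1-\eta.\tag{1}$$
Given the classifier, let $A_y$ consist of the centers of the balls on which it equals $y$. Given the sets, output the index of the nearest one.

A task is **$(R,\tau)$-erasable** if there is a random vector $X'$, independent of $Y$, with $\Pr(|X'-X|>R)\le\tau$. Attacks of size $R$ then limit every classifier to accuracy $\max_y\Pr(Y=y)+\tau$. For two equally likely classes, this limit is equivalent to erasability by the duality in [8, 9].

### 3.3 The Construction

Fix sets as in (1) and a displacement budget $D>0$. Rescale the centroids so that $a=2D$.

**(a) Salient map.** Send $A_y$ to $c_y$. Kirszbraun's theorem extends this to an $(\alpha D/r)$-Lipschitz map $z_s$ on $\mathbb R^d$.

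**(b) Class maps.** For each $y$, choose a Lipschitz, strongly monotone map $S_y$ that moves points by at most $D$ and carries the decision region of class $y$ approximately onto $P$. Lemma B.2 provides these maps.

**(c) Non-salient map and decoder.** For $u\in\mathbb R^s$, put
$$w_y(u)=\Big(1-\frac{|u-c_y|}{D}\Big)_+,\qquad T_u(x)=x+\sum_y w_y(u)\,\big(S_y(x)-x\big),\tag{2}$$
and define
$$z_n(x)=T_{z_s(x)}(x),\qquad \Psi(u,z)=T_u^{-1}(z).\tag{3}$$

### 3.4 Theoretical Guarantees

Our regularity assumption concerns the inputs alone.

**Assumption 3.1 (Semi-log-concavity).** $P$ has density $p=e^{-V}$ on an open convex set $\Omega$ and vanishes outside it. For some $\Lambda\ge0$, the function $V+\frac\Lambda2|\cdot|^2$ is finite and convex on $\Omega$.

Log-concave densities, including the truncated Gaussians of [1], have $\Lambda=0$. The assumption also covers multimodal laws with a $\Lambda$-Lipschitz score. Any law supported in a ball of radius $B$ satisfies it with $\Lambda=B^2/\sigma^4$ once $N(0,\sigma^2I)$ noise is added.

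**Theorem 3.2 (Robustness Yields a Decomposition).** *Suppose Assumption 3.1 holds and the task is $(r,\eta)$-robust and $(R,\tau)$-erasable, with $0<r\le R$. Fix $\varepsilon\in(0,1)$ and any centroids, and put $\Theta=1+4\Lambda R^2/\varepsilon$. After rescaling the centroids, there is a decomposition with $d'=d$ such that:*

1. *$\mathrm{Lip}(z_s)\le\alpha a/(2r)$, and $z_s(X)=c_Y$ with probability at least $1-\eta$. On that event the head is correct on the open ball of radius $r/\alpha$ around $X$.*
2. *The leakage is at most $5\eta+2\tau+3\varepsilon$, with $Q=P$.*
3. *The encoder and decoder satisfy*
$$\mathrm{Lip}(\Phi)\le\frac{16\,\alpha\Theta}{\varepsilon}\cdot\frac Rr,\qquad \mathrm{Lip}(\Psi)\le\frac{6\,\Theta\log(2k)}{\varepsilon}.$$

The proof is in Appendix B. A transport out of a class is hard to control because the class density vanishes elsewhere. Our estimate needs a lower bound on the density only within distance $r$ of $A_y$, and the decision region fills that neighborhood. This gives class maps with Lipschitz constant of order $R/r$. Switching between classes costs another $R/r$. In (3) these two costs add, which keeps the bound linear.

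**Theorem 3.3 (A Decomposition Yields Robustness).** *Suppose an arbitrary task has a decomposition with collapse error at most $\eta$, leakage at most $\ell$ and distortion $\kappa$. Then it is $(r,\eta)$-robust and $(R,\eta+\ell)$-erasable, where*
$$r=\frac{a}{4\,\mathrm{Lip}(\Phi)},\qquad R=5\alpha\kappa\,r.$$

To compare the two theorems, let $r(\eta)$ be the supremum of the robust radii and $R(\tau)$ the infimum of the erasure radii. Let $\kappa^*(\eta,\ell)$ be the infimum of the distortion over decompositions with equidistant centroids, collapse error at most $\eta$ and leakage at most $\ell$. If $P$ has a log-concave density, $0<r(\eta)\le R(\tau)<\infty$ and $\ell=5\eta+2\tau+3\varepsilon$, then
$$\frac15\cdot\frac{R(\eta+\ell)}{r(\eta)}\ \le\ \kappa^*(\eta,\ell)\ \le\ \frac{96\log(2k)}{\varepsilon^2}\cdot\frac{R(\tau)}{r(\eta)}.\tag{4}$$
For two balanced classes, both radii can be read off the curve of optimal robust accuracy. The best distortion measures how many times larger the attack must become to take that accuracy from near one to near chance.

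Call $P$ *$\sigma$-strongly log-concave* if $V-|\cdot|^2/(2\sigma^2)$ is convex. This includes $N(0,\sigma^2I)$ truncated to any convex body. For such laws, robustness alone suffices.

**Corollary 3.4 (Strongly Log-Concave Inputs).** *Let $P$ be $\sigma$-strongly log-concave, and let the task be $(r,\eta)$-robust with $0<r\le\sigma$. For every $\varepsilon\in(0,1)$ there is a decomposition with property 1 of Theorem 3.2, leakage at most $5\eta+5\varepsilon$ with $Q=P$, and*
$$\kappa\le136\,\alpha\,\varepsilon^{-5/2}(\log 2k)^{3/2}\,\sigma/r.$$

The next result takes the salient encoder as given. It covers overlapping classes and continuous targets. Throughout, $C$ denotes a universal constant.

**Corollary 3.5 (Completing a Salient Encoder).** *Let $P$ be $1$-strongly log-concave, let $f:\mathbb R^d\to\mathbb R^s$ be $L$-Lipschitz with $L\ge1$, and let $\varepsilon\in(0,\frac12)$. There is a map $z_n:\mathbb R^d\to\mathbb R^d$ such that $(f,z_n)$ and one of its left inverses are $(sL/\varepsilon)^C$-Lipschitz. The same $z_n$ has leakage at most $21\varepsilon$ for every target $Y$ whose law given $X$ has the form $q(\cdot\mid f(X))$ with*
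$$\mathrm{TV}\big(q(\cdot\mid u),q(\cdot\mid u')\big)\le|u-u'|.$$

After rescaling $f$, this condition holds for softmax heads and for regression with Gaussian noise. Finally, for Gaussian inputs the decomposition can be a change of coordinates of $\mathbb R^d$ itself.

**Corollary 3.6 (Robust Tasks Are Nearly Half-Spaces).** *Let $X\sim N(0,I_d)$ and let $Y$ be uniform on $\{\pm1\}$. Suppose the task is $(r,\varepsilon)$-robust, with $0<r\le1$, $\varepsilon\in(0,\frac12)$ and $d\ge4/(\varepsilon r^2)$. There is a bijection $F$ of $\mathbb R^d$ such that $F$ and $F^{-1}$ are $(\varepsilon^{-C}/r)$-Lipschitz and*
$$\mathrm{TV}\big(\mathrm{law}(F(X)),N(0,I_d)\big)\le20\varepsilon,\qquad \Pr(\operatorname{sign}F_1(X)\ne Y)\le5\varepsilon.$$

In these coordinates, no attack on the last $d-1$ entries changes the prediction, whatever its size. The statement is a nonlinear Gaussian counterpart of Friedgut's junta theorem [21]. The example in Section 1 shows that $F$ cannot be taken linear. Theorem 3.3 and the corollaries are proved in Appendix D.

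## 4 Examples

We test the guarantees on two tasks. Both have two equally likely classes, so $\alpha=1$, and we consider decompositions with $\eta+\ell\le1/8$.

**The factor $1/r$ is needed at fixed error.** Let $X\sim N(0,I_d)$ with $d\ge2$, and let $0<t<1/8$. Put $Y=\operatorname{sign}X_1$ if $X_2>0$, and $Y=\operatorname{sign}\sin(X_1/t)$ otherwise. The input lies within $r$ of the decision boundary with probability $O(r/t)$. At fixed positive errors, Corollary 3.4 therefore gives $\kappa=O(1/t)$.

Conversely, shifting $X_1$ by $\pi t$ flips the label on $\{X_2<0\}$ and changes $P$ by at most $2t$ in total variation. Robustness with $2r>\pi t$ would force $\frac12\le2\eta+2t$, which is false. So $r\le\pi t/2$.

The rule $\operatorname{sign}x_1$ has accuracy at least $\frac34$ on $X$ and exactly $\frac12$ on an erased input. Hence $\frac12\ge\frac34-\frac18-\Pr(|X_1|\le R)$, which gives $R\ge\frac18$. Theorem 3.3 now yields $\kappa\ge1/(20\pi t)$.

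**Some regularity of the inputs is needed.** Let the classes be uniform on $[0,t]^2$ and on $[2,3]\times[0,1]$, with $t\le1$, and take $s=1$. The task is $(\frac12,0)$-robust and $(4,0)$-erasable for every $t$.

Each class has a point encoded within $a/4$ of its centroid, so $a/2\le4\,\mathrm{Lip}(\Phi)$. At least a fraction $1-2\eta-2\ell\ge\frac34$ of the second square has $|z_s-c_2|\le a/4$ and $z_n\in z_n([0,t]^2)$. These points lie within $\sqrt2\,t\kappa$ of the curve $u\mapsto\Psi(u,z_n(0))$, $|u-c_2|\le a/4$, whose length is at most $4\kappa$. That neighborhood has area at most $18t\kappa^2$. Thus $\kappa\ge1/(5\sqrt t)$, although $R/r$ stays bounded.

## 5 Limitations & Conclusion

**Limitations.** We prove existence for the population law and $\ell_2$ attacks. We give no sample or running-time bound, and we do not claim that training H-SPLID finds our decomposition. The non-salient code is only approximately independent of the label, and it need not match a human notion of background. The two sides of (4) differ by a factor of order $\varepsilon^{-2}\log k$ and by the failure probability at which $R$ is evaluated. We do not know the best such factor. For particular data, $\Lambda R^2$ may grow with the dimension.

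**Conclusion.** For semi-log-concave inputs, robustness and well-conditioned latent decomposition imply one another quantitatively. The cost of the decomposition is governed by the ratio of two attack radii, with no explicit dependence on the dimension and logarithmic dependence on the number of classes. With simplex centroids, requiring a decomposition costs no robust accuracy. Learning such decompositions efficiently remains open.

## A Technical Preliminary

**Kirszbraun's Theorem [22, 2.10.43].** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**Area Formula [22, 3.2.5].** If $W:\mathbb R^d\to\mathbb R^d$ is Lipschitz, $G$ is Borel and $p\ge0$ is Borel, then $\int_{W(G)}p\le\int_G p(W(x))\,|\det \nabla W(x)|\,dx$.

**Kantorovich Duality [23, Theorem 5.10].** For a bounded continuous cost $c$ and two probability measures on a Polish space, an optimal coupling $\pi$ exists. There are also bounded functions
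$$f(x)=\inf_z\{c(x,z)-g(z)\},\qquad g(z)=\inf_x\{c(x,z)-f(x)\},$$
with $f(x)+g(z)=c(x,z)$ for $\pi$-almost every $(x,z)$.

**Monge–Ampère Equation.** The subdifferential of a finite convex function $\varphi$ is differentiable almost everywhere, with symmetric derivative $\nabla^2\varphi\succeq0$, and $\varphi$ has the corresponding second-order expansion there [23, Theorem 14.25]. If $\nabla\varphi$ pushes an integrable density $p_0$ to a density $p_1$, then $p_0(x)=p_1(\nabla\varphi(x))\det\nabla^2\varphi(x)$ almost everywhere on $\{p_0>0\}$ [18, Theorem 4.4].

**Strong Log-Concavity [24].** If $P$ is $\sigma$-strongly log-concave, then $W_2^2(\mu,P)\le2\sigma^2\,\mathrm{KL}(\mu\|P)$ for every law $\mu$. Also $\mathrm{Var}_P(f)\le\sigma^2\,\mathbb E_P|\nabla f|^2$ for Lipschitz $f$.

**Conditional Coupling.** If $Y$ is discrete and $\mathrm{TV}(\mathrm{law}(Y,Z),\mathrm{law}(Y)\otimes Q)\le\ell$, then on an extended probability space there is $Z'\sim Q$, independent of $Y$, with $\Pr(Z'\ne Z)\le\ell$. It is obtained by maximal coupling for each value of $Y$.

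## B Proof of Theorem 3.2

We use two lemmas, both under Assumption 3.1 and both proved in Appendix C. The first finds a large set on which a monotone transport is Lipschitz. It requires a lower bound on the source density only near a given set $A$.

**Lemma B.1 (Localized Contact Estimate).** *Let $g:\overline\Omega\to\mathbb R$ be bounded and continuous, and define*
$$\varphi(x)=\max_{z\in\overline\Omega}\big\{\langle x,z\rangle-\tfrac12|z|^2+g(z)\big\},\qquad x\in\mathbb R^d.\tag{5}$$
*Suppose $\varphi-\frac12|\cdot|^2$ is $D$-Lipschitz on $\Omega$, and $\nabla\varphi$ pushes a finite measure $\rho_0P$ to $\rho_1P$ with $\rho_1\le M$. Let $\delta\in(0,1]$ and $K=1+1/\delta$. Let $A,H\subset\Omega$ be Borel sets such that $H$ contains every point of $\Omega$ within $\delta D$ of a point of $A$, and $\rho_0\ge m>0$ on $H$.*

*Then there is a Borel set $G\subset H$ with*
$$P(G)\ge(m/M)^\delta\,e^{-\delta\Lambda D^2}\,P(A),$$
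*on which $\varphi$ is differentiable and*
$$\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle\ge\tfrac1K\,|\nabla\varphi(x)-\nabla\varphi(x')|^2.\tag{6}$$

The second lemma applies this estimate in both directions and extends the result to all of $\mathbb R^d$.

**Lemma B.2 (Class Maps).** *Let $A\subset H\subset\Omega$ be Borel sets such that $H$ contains every point of $\Omega$ at distance less than $r$ from $A$. Suppose $q=P(H)>0$, and put $\nu=P(\cdot\mid H)$. Let $D>0$ and $\delta_0,\delta_1\in(0,1]$ satisfy $\delta_1D<r$, and put $K_i=1+1/\delta_i$. Let $t$ be the minimum of $\int\min\{|x-z|^2/D^2,1\}\,d\pi$ over couplings $\pi$ of $\nu$ and $P$.*

*Then there is a map $S:\mathbb R^d\to\mathbb R^d$ such that, for all $x,x'$,*
$$|S(x)-x|\le D,\qquad \mathrm{Lip}(S)\le2K_1,\qquad \langle S(x)-S(x'),x-x'\rangle\ge\frac{|x-x'|^2}{2K_0},\tag{7}$$
*and*
$$\mathrm{TV}(S_\#\nu,P)\le t+\nu(H\setminus A)+\delta_1\big(\log2+\Lambda D^2\big)+\delta_0\big(\log\tfrac2q+\Lambda D^2\big).\tag{8}$$

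*Proof of Theorem 3.2.* Set
$$D=\frac{2R}{\sqrt\varepsilon},\qquad \delta_0=\frac{\varepsilon}{\log(2k)+\Lambda D^2},\qquad \delta_1=\min\Big\{\frac r{2D},\frac\varepsilon\Theta\Big\}.$$
Since $\Theta=1+\Lambda D^2$, we have
$$K_0\le\frac{2\Theta\log(2k)}\varepsilon,\qquad K_1\le\frac{2D}r+\frac{2\Theta}\varepsilon.\tag{9}$$

**Step 1. The salient map.** Take any sets satisfying (1), and rescale the centroids so that $a=2D$. Let $z_s$ be any $(\alpha D/r)$-Lipschitz map equal to $c_y$ on $A_y$. Kirszbraun's theorem provides one. If $x\in A_y$ and $|x'-x|<r/\alpha$, then $|z_s(x')-c_y|<a/2$, so the head outputs $y$. This proves property 1.

**Step 2. Coupling the decision regions with $P$.** Let $H_y$ be the set of points of $\Omega$ whose nearest set is $A_y$, with ties broken by index. Let $J$ be the index with $X\in H_J$. Then $J=Y$ whenever $X\in A_Y$. Put $q_y=P(H_y)$ and $\nu_y=P(\cdot\mid H_y)$.

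Apply Lemma B.2 to $A_y\cap\Omega\subset H_y$, and call the resulting map and cost $S_y$ and $t_y$. If $q_y=0$, let $S_y$ be the identity and omit $y$ from the averages below.

Let $X'$ witness erasability. Using fresh randomness, draw $\widetilde X$ from the conditional law of $X$ given $X'$. Then $\widetilde X\sim P$ is independent of $Y$, and $\Pr(|\widetilde X-X|>2R)\le2\tau$.

Since $\Pr(J\ne Y)\le\eta$, the law of $(J,\widetilde X)$ is within $2\eta$ of $\mathrm{law}(J)\otimes P$. So there is $Z\sim P$, independent of $J$, with $\Pr(Z\ne\widetilde X)\le2\eta$. Given $J=y$, the pair $(X,Z)$ couples $\nu_y$ and $P$. Therefore
$$\sum_yq_yt_y\le2\tau+2\eta+\frac{4R^2}{D^2}=2\tau+2\eta+\varepsilon.$$
We also have $\sum_yq_y\nu_y(H_y\setminus A_y)\le\eta$ and $\sum_yq_y\log(2/q_y)\le\log(2k)$. Averaging (8) gives
$$\mathrm{TV}\big(\mathrm{law}(J,S_J(X)),\,\mathrm{law}(J)\otimes P\big)\le3\eta+2\tau+3\varepsilon.\tag{10}$$

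**Step 3. Leakage.** Define $T_u$ and $z_n$ by (2) and (3). On the event $X\in A_Y$ we have $(Y,z_n(X))=(J,S_J(X))$. Moreover, the laws of $J$ and $Y$ differ by at most $\eta$. Adding these two errors to (10) proves property 2.

**Step 4. Lipschitz constants.** At most one weight $w_y(u)$ is positive at each $u$. If $w_y(u)>0$ and $w_{y'}(u')>0$ with $y\ne y'$, then
$$D\big(w_y(u)+w_{y'}(u')\big)=2D-|u-c_y|-|u'-c_{y'}|\le|u-u'|.$$
In all other cases at most one weight changes between $u$ and $u'$. Thus $\sum_y|w_y(u)-w_y(u')|\le|u-u'|/D$, and (7) gives
$$|T_u(x)-T_{u'}(x)|\le|u-u'|.\tag{11}$$

Each $T_u$ is a convex combination of the identity and one $S_y$. It is therefore $2K_1$-Lipschitz and $\frac1{2K_0}$-strongly monotone. It is a bijection, because $x\mapsto x-\theta(T_u(x)-z)$ is a contraction for small $\theta>0$. Hence $\Psi$ is well defined and $\Psi\circ\Phi=\mathrm{id}$.

If $T_u(x)=z$ and $T_{u'}(x')=z'$, then
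$$|x-x'|\le2K_0\,|T_u(x)-T_u(x')|\le2K_0\big(|z-z'|+|u-u'|\big).\tag{12}$$
So $\mathrm{Lip}(\Psi)\le2\sqrt2K_0\le6\Theta\log(2k)/\varepsilon$. Finally, (9), (11) and $r\le R$ give
$$\mathrm{Lip}(\Phi)\le2\,\mathrm{Lip}(z_s)+2K_1\le\frac{6\alpha D}r+\frac{4\Theta}\varepsilon\le\frac{16\alpha\Theta R}{\varepsilon r}.\qquad\blacksquare$$

## C Proofs of the Lemmas Used in Theorem 3.2

### C.1 Proof of Lemma B.1

The function $\varphi$ is finite and convex, and $\varphi(x)\le\frac12|x|^2+\sup g$. Every maximizer in (5) is a subgradient, so $\nabla\varphi\in\overline\Omega$ wherever it exists.

**Step 1. The contact set.** Call $x$ a contact point if, for some vector $z$,
$$\varphi(\xi)\le\varphi(x)+\langle z,\xi-x\rangle+\tfrac K2|\xi-x|^2\qquad\text{for all }\xi\in\mathbb R^d.\tag{13}$$
By convexity, $\varphi$ is then differentiable at $x$ with gradient $z$. The contact points form a closed set, since subgradients are locally bounded. Let $G$ be its intersection with $H$.

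Take $x,x'\in G$ with gradients $z,z'$. At $\xi=x+(z'-z)/K$, combine (13) with the bound $\varphi(\xi)\ge\varphi(x')+\langle z',\xi-x'\rangle$. This gives
$$\varphi(x)-\varphi(x')-\langle z',x-x'\rangle\ge\frac{|z-z'|^2}{2K}.$$
Adding the same inequality with $x$ and $x'$ exchanged proves (6). In particular, the map
$$W(x)=(1+\delta)x-\delta\nabla\varphi(x)$$
is Lipschitz on $G$.

**Step 2. $W(G)$ covers $A$.** Fix $w\in A$. Since $K>1$, the function
$$\xi\mapsto\varphi(\xi)-\tfrac K2|\xi|^2+(K-1)\langle w,\xi\rangle$$
attains its maximum at some $x$. There (13) holds with $z=Kx-(K-1)w$, that is,
$$x=\frac{w+\delta z}{1+\delta}.\tag{14}$$
Because $w\in\Omega$ and $z\in\overline\Omega$, we have $x\in\Omega$. Hence $|z-x|\le D$ and $|x-w|=\delta|z-x|\le\delta D$. So $x\in G$ and $W(x)=w$.

**Step 3. A pointwise Jacobian bound.** Extend $W$ to a Lipschitz map on $\mathbb R^d$, and let $G'=G\cap W^{-1}(A)$. Almost every $x\in G'$ is a density point of $G$ at which both $\nabla W$ and $\nabla^2\varphi$ exist. At such a point $\nabla W=(1+\delta)I-\delta\nabla^2\varphi$. By (13), the eigenvalues $\lambda_i$ of $\nabla^2\varphi(x)$ lie in $[0,K]$, so $1+\delta-\delta\lambda_i\ge0$.

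Write $z=\nabla\varphi(x)$ and $w=W(x)$. Since $\rho_0\ge m$ on $H$, for almost every $x\in G'$ we have $z\in\Omega$, and the Monge–Ampère equation gives
$$p(x)\le\frac Mm\,p(z)\prod_i\lambda_i.$$
Assumption 3.1, applied to the convex combination (14), gives
$$(1+\delta)V(x)\le V(w)+\delta V(z)+\tfrac12\Lambda\delta(1+\delta)|z-x|^2.$$
Thus $p(w)\le e^{\delta\Lambda D^2}p(x)\,(p(x)/p(z))^\delta$. Combining the two bounds,
$$p(w)\,|\det\nabla W(x)|\le e^{\delta\Lambda D^2}\Big(\frac Mm\Big)^{\delta}p(x)\prod_i\lambda_i^\delta\,(1+\delta-\delta\lambda_i).$$
Every factor in the product is at most one, by the arithmetic-geometric mean inequality with weights $\frac\delta{1+\delta}$ and $\frac1{1+\delta}$. This is where the dimension drops out.

**Step 4. Integration.** By Step 2, $A=W(G')$. The area formula and Step 3 give $P(A)\le e^{\delta\Lambda D^2}(M/m)^\delta P(G)$. $\blacksquare$

### C.2 Proof of Lemma B.2

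**Step 1. Potentials for a truncated cost.** Apply Kantorovich duality on $\overline\Omega$ to $\nu$ and $P$, with cost $c(x,z)=\frac12\min\{|x-z|^2,D^2\}$. Let $\pi$ be the optimal coupling and $f,g$ the potentials. By their defining formulas, $f$ and $g$ are $D$-Lipschitz and have oscillation at most $D^2/2$. Also
$$f(x)=\min\Big\{\inf_z\big(\tfrac12|x-z|^2-g(z)\big),\ \tfrac12D^2-\sup g\Big\}.$$
The first entry is at most $-g(x)$, which is at most the second entry. So the function $\varphi$ in (5) equals $\frac12|\cdot|^2-f$ on $\overline\Omega$.

Define $\psi$ by (5) with $f$ in place of $g$. By symmetry, $\psi=\frac12|\cdot|^2-g$ on $\overline\Omega$. On the set
$$E=\big\{(x,z):f(x)+g(z)=\tfrac12|x-z|^2\big\},$$
we have $z\in\partial\varphi(x)$ and $x\in\partial\psi(z)$.

**Step 2. Leaving the long moves in place.** Let $\pi_0$ be the restriction of $\pi$ to $\{|x-z|<D\}$. It is concentrated on $E$, and $\pi-\pi_0$ has mass at most $t$. Let $\nu'\le\nu$ and $P'\le P$ be the marginals of $\pi-\pi_0$.

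For $(\pi-\pi_0)$-almost every $(x,z)$ we have $f(x)+g(z)=D^2/2$. The oscillation bound gives $f(x)+g(x)\ge0$ and $f(z)+g(z)\ge0$. Both are equalities, since $c$ vanishes on the diagonal. Hence
$$\pi_0+(\mathrm{id},\mathrm{id})_\#(\nu'+P')$$
is concentrated on $E$. Its marginals are $\nu+P'$ and $P+\nu'$, both absolutely continuous. It follows that $\nabla\varphi$ pushes $\nu+P'$ to $P+\nu'$, and that $\nabla\psi$ pushes $P+\nu'$ back to $\nu+P'$.

**Step 3. Two contact estimates.** Both marginals have density at most $1+1/q\le2/q$ relative to $P$. The first has density at least $1/q$ on $H$. The second has density at least $1$ on $\Omega$.

Apply Lemma B.1 to $\varphi$, with $\delta_1$ and the given sets $A$ and $H$. This gives $G_1\subset H$ with
$$\nu(G_1)\ge\nu(A)-\delta_1\big(\log2+\Lambda D^2\big).$$
Apply it to $\psi$, with $\delta_0$ and both sets equal to $\Omega$. This gives $G_0$ with
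$$P(G_0)\ge1-\delta_0\big(\log\tfrac2q+\Lambda D^2\big).$$
Put $\Gamma=E\cap(G_1\times G_0)\cap\{|x-z|<D\}$. Then $\pi(\Gamma^c)$ is at most the right side of (8).

On $\Gamma$ we have $z=\nabla\varphi(x)$ and $x=\nabla\psi(z)$. Adding the two instances of (6), the increments between any two points of $\Gamma$ satisfy
$$2\langle\Delta x,\Delta z\rangle-\frac{|\Delta x|^2}{K_0}-\frac{|\Delta z|^2}{K_1}\ge0.\tag{15}$$

**Step 4. Extension.** Put $\beta=2-1/K_0-1/K_1>0$ and $\theta=(1-1/K_1)/\beta$. Change variables to $v=z-x$ and $\xi=x+\theta v$. The left side of (15) equals
$$\beta|\Delta\xi|^2-\big(1/K_1+\beta\theta^2\big)|\Delta v|^2.$$
So (15) says exactly that $v$ is a $\lambda$-Lipschitz function of $\xi$, where $\lambda^2=\beta/(1/K_1+\beta\theta^2)$. Note that $\lambda\theta<1$.

Extend this function to $\mathbb R^d$ by Kirszbraun's theorem. Then project its values onto the closed ball of radius $D$, which preserves the Lipschitz bound and the original values. Since $\lambda\theta<1$, the map $\xi\mapsto\xi-\theta v(\xi)$ is a bijection. Define
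$$S\big(\xi-\theta v(\xi)\big)=\xi+(1-\theta)v(\xi).$$
The graph of $S$ contains $\Gamma$, satisfies (15), and has displacement at most $D$. This proves (7). Finally, $\mathrm{TV}(S_\#\nu,P)\le\pi(S(x)\ne z)\le\pi(\Gamma^c)$, which proves (8). $\blacksquare$

## D Proofs of Theorem 3.3 and the Corollaries

### D.1 Proof of Theorem 3.3

Suppose $|z_s(X)-c_Y|\le a/4$. A perturbation shorter than $r$ keeps $z_s$ at distance less than $a/2$ from $c_Y$, so the head stays correct. This proves robustness.

Choose $Z'$ independent of $Y$ with $\Pr(Z'\ne z_n(X))\le\ell$, and set $X'=\Psi(c_1,Z')$. Then $X'$ is independent of $Y$. With probability at least $1-\eta-\ell$,
$$|X'-X|\le\mathrm{Lip}(\Psi)\,|c_1-z_s(X)|\le\tfrac54\alpha a\,\mathrm{Lip}(\Psi)=5\alpha\kappa r.\qquad\blacksquare$$

### D.2 Proof of Corollary 3.4

Given $Y=y$, couple $X$ optimally for the quadratic cost with $X'\sim P$. Then $X'$ is independent of $Y$, and
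$$\mathbb E|X-X'|^2\le2\sigma^2I(X;Y)\le2\sigma^2\log k.$$
By Markov's inequality, the task is $(R,\varepsilon)$-erasable with $R=\sigma\sqrt{2\log(2k)/\varepsilon}\ge r$. Apply Theorem 3.2 with $\Lambda=0$, and note that $96\sqrt2<136$. $\blacksquare$

### D.3 Proof of Corollary 3.5

**Step 1. Quantization.** Tile $\mathbb R^s$ by cubes of side $\varepsilon/\sqrt s$. The *core* of a cube is its set of points at distance at least $\zeta=\varepsilon^2/(2s^{3/2})$ from its boundary. Averaging over shifts of the tiling, we find one for which $f(X)$ lies in a core with probability at least $1-\varepsilon$.

Since $\mathbb E|f-\mathbb Ef|^2\le sL^2$, we have $|f(X)-\mathbb Ef|\le L\sqrt{s/\varepsilon}$ with probability at least $1-\varepsilon$. Hence there are cores $B_1,\dots,B_k$, with $2\le k\le(4sL\varepsilon^{-3/2})^s$, whose union contains $f(X)$ with probability at least $1-2\varepsilon$.

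Put $A_y=f^{-1}(B_y)$, and let $J$ index the set nearest to $X$. Then (1) holds for the task $(X,J)$ with $r=\zeta/L$ and $\eta=2\varepsilon$.

**Step 2. Decomposition.** Apply Corollary 3.4 to $(X,J)$ with simplex centroids. In Step 1 of Appendix B, choose $z_s=g\circ f$, where $g$ is a $(D/\zeta)$-Lipschitz extension of the map sending $B_y$ to $c_y$. Then $(u,z)\mapsto\Psi(g(u),z)$ is a left inverse of $(f,z_n)$. The quantities $\log k$, $D$, $1/\zeta$ and $1/r$ are polynomially bounded in $sL/\varepsilon$, so both Lipschitz constants are too. The leakage for $J$ is at most $15\varepsilon$.

**Step 3. Other targets.** Draw $Y'$ from $q(\cdot\mid u_J)$, where $u_J$ is the center of $B_J$. Randomized processing of $J$ does not increase leakage. The cubes have diameter $\varepsilon$, so $Y$ and $Y'$ can be coupled given $X$ with $\Pr(Y\ne Y')\le3\varepsilon$. The leakage for $Y$ is therefore at most $15\varepsilon+2\cdot3\varepsilon$. $\blacksquare$

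### D.4 Proof of Corollary 3.6

**Step 1. Freeing one coordinate.** Let $f$ be a $(1/r)$-Lipschitz function equal to $\pm1$ on the sets $A_{\pm1}$ of (1). Since $\sum_i\mathbb E(\partial_if)^2\le r^{-2}$, we may permute the coordinates so that $\mathbb E(\partial_1f)^2\le\varepsilon/4$.

Write $x=(x_1,\bar x)$, and put $\bar f(\bar x)=\mathbb Ef(X_1,\bar x)$. The one-dimensional Poincaré inequality gives $\Pr(|f(X)-\bar f(\bar X)|>\frac12)\le\varepsilon$. Thus $Y\bar f(\bar X)\ge\frac12$ with probability at least $1-2\varepsilon$.

Let $\bar Y=\operatorname{sign}\bar f(\bar X)$, with $\operatorname{sign}0=1$. Then $\Pr(\bar Y\ne Y)\le2\varepsilon$. Since $\bar f$ is $(1/r)$-Lipschitz, the task $(\bar X,\bar Y)$ is $(r/2,2\varepsilon)$-robust. Apply Corollary 3.4 to it with centroids $\pm D$. The construction gives maps $z_s$, $T_u$ and $z_n$ on $\mathbb R^{d-1}$, with leakage at most $15\varepsilon$.

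**Step 2. A bijection.** Let $b=1+\sqrt{2\log(1/\varepsilon)}$, and let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$. Put
$$u=x_1+\frac bD\,z_s(\bar x),\qquad z=T_{D\chi(u)}(\bar x).$$
Both steps of $(x_1,\bar x)\mapsto(u,\bar x)\mapsto(u,z)$ are bijections. We have $\mathrm{Lip}(z_s/D)\le2/r$, while (11) and (12) give
$$|\Delta z|\le D|\Delta u|+2K_1|\Delta\bar x|,\qquad|\Delta\bar x|\le2K_0\big(|\Delta z|+D|\Delta u|\big).$$
Here $b$, $D$, $K_0$ and $rK_1$ are polynomially bounded in $1/\varepsilon$. So the composite map and its inverse are $(\varepsilon^{-C}/r)$-Lipschitz.

With probability at least $1-3\varepsilon$, we have $z_s(\bar X)=D\bar Y$ and $|X_1|\le b-1$. On this event $(u,z)=(X_1+b\bar Y,z_n(\bar X))$ and $\operatorname{sign}u=\bar Y$. Hence $\Pr(\operatorname{sign}u\ne Y)\le5\varepsilon$.

Since $X_1$ is independent of $\bar X$, the law of $(u,z)$ is within $3\varepsilon+15\varepsilon+2\varepsilon$ of $\mu\otimes N(0,I_{d-1})$, where $\mu=\frac12N(-b,1)+\frac12N(b,1)$.

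**Step 3. Making the first coordinate Gaussian.** Let $h$ be the odd increasing map that pushes $\mu$ to $N(0,1)$. With $n$ the standard normal density,
$$h'(u)=\frac{n(u-b)+n(u+b)}{2\,n(h(u))}.$$
The composition of $n$ with the normal quantile function is concave, so Jensen's inequality gives $h'\le1$.

For $u\ge0$, comparing distribution functions gives $h(u)\ge(u-b)_+$. Therefore $h'(u)\ge\frac12e^{-b^2/2}\ge\varepsilon^2/(2e)$, and by symmetry the same holds for $u<0$. The map $F(x)=(h(u),z)$ has all the stated properties. $\blacksquare$
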